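# Exact Conditions on Convex and Stepwise Parameter Sequences for Convergence of the Modified *CQ* Algorithm on Semialgebraic Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified *CQ* algorithm of Wang and Xu contains a vanishing Tikhonov parameter $\alpha_n$. We ask which parameters make it converge when the sets are closed, semialgebraic and finite-dimensional, but not necessarily convex, and the step size satisfies $\gamma\|A\|^2<1$. Call a nonincreasing null sequence $(\alpha_n)$ admissible if every bounded run converges on every such problem. We prove that $\alpha_n\le n^{-1+o(1)}$ implies admissibility, with no further regularity. A sequence that drops by a fixed factor infinitely often is admissible only in this case. A convex sequence is admissible if and only if $\min\{1,\log(1/\alpha_n)/\log n\}$ has a limit. In these admissible cases, bounded runs have finite length. In the inadmissible ones, there is a consistent problem with compact sets on which every run accumulates at a whole circle of minimum-norm solutions.

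## 1. Introduction

Given nonempty closed sets $C\subset\mathbb R^{d_1}$ and $Q\subset\mathbb R^{d_2}$ and a linear map $A:\mathbb R^{d_1}\to\mathbb R^{d_2}$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

For convex sets, the standard method is Byrne's *CQ* algorithm [2]. Wang and Xu [3] combined it with Tikhonov regularization and obtained the iteration

$$x_{n+1}=P_C\big[(1-\alpha_n)(I-\gamma A^*(I-P_Q)A)x_n\big]. \tag{1.2}$$

They proved that, on consistent convex problems in Hilbert spaces, (1.2) converges in norm to the minimum-norm solution. For a nonincreasing sequence $(\alpha_n)$, their hypotheses reduce to

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.3}$$

Constraints on sparsity, rank or magnitude are semialgebraic but not convex. For such sets, convergence is usually proved through the Kurdyka–Łojasiewicz inequality [4, 5]. In this way Gibali, Sabach and Voldman [6] showed that bounded runs of the unmodified *CQ* algorithm converge. This approach tolerates perturbations that are summable or decay sufficiently fast [7, 8], and it has recently been applied to a quadratic penalty method [9].

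However, (1.3) makes the perturbation nonsummable on purpose, since this is what allows it to select a solution. Tao [10] recently showed that a smoothing method with a vanishing nonsummable parameter can fail to converge. The data there are built by Whitney extension and are not required to be semialgebraic.

Our aim is to find out what replaces (1.3) when convexity of the sets is replaced by semialgebraicity. We assume that $\gamma\|A\|^2<1$, and we call a nonincreasing null sequence $(\alpha_n)\subset(0,1)$ *admissible* if every bounded run of (1.2) converges on every semialgebraic SFP. The sequence itself need not come from a semialgebraic function. We prove the following for nonincreasing null sequences.

1. Every sequence with $\alpha_n\le n^{-1+o(1)}$ is admissible.
2. A *stepwise* sequence, meaning one with $\liminf\alpha_{n+1}/\alpha_n<1$, is admissible if and only if $\alpha_n\le n^{-1+o(1)}$.
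3. A *convex* sequence, meaning one for which $\alpha_n-\alpha_{n+1}$ is nonincreasing, is admissible if and only if
$$\lim_{n\to\infty}\min\Big\{1,\frac{\log(1/\alpha_n)}{\log n}\Big\}\quad\text{exists}. \tag{1.4}$$

Thus the choice $\alpha_n=1/(n+1)$, given in [3] as the model case, lies exactly on a threshold. At this rate or below it, any monotone rule is safe. At the rate $n^{-p}$ with $0<p<1$, the smooth sequence is admissible, but its rounding to powers of two is not.

Two known ideas enter the convergence proof. One is to desingularize a function along a curve of points of least slope [4, 11]; see [12] for a version covering several critical values. The other, due to Daniilidis and Drusvyatskiy [13], is that a bounded semialgebraic family of sets moves with integrable speed. We combine them with a truncation of the desingularizing function at a level adapted to $(\alpha_n)$.

Section 2 contains the semialgebraic tools. In Section 3, we replace the approximating curve of [3] by a family of approximating sets. Section 4 proves convergence and describes the limit. Section 5 constructs the divergent examples and completes the classification.

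## 2. Preliminaries

We write $P_C(x)$ for the set of points of $C$ nearest to $x$, and $N_C(x)$ for the limiting normal cone [14]. Both maps have closed graphs, and $x-y\in N_C(y)$ whenever $y\in P_C(x)$. The notation $t_n\le n^{p+o(1)}$ means that $t_n=O(n^{p'})$ for every $p'>p$. We write $s_n\sim t_n$ if $s_n/t_n\to1$.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function, or a family of sets, is semialgebraic if its graph is.

**Lemma 2.1** (see [15, 16]).

(i) *Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.*

(ii) *In a semialgebraic family of functions of one variable, the domain of each member splits into a uniformly bounded number of points and open intervals, depending semialgebraically on the parameter, such that the member is $C^1$ and monotone on each interval. If the family is uniformly bounded, so are the integrals of the absolute values of the derivatives.*

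(iii) *A semialgebraic function on an open subset of $\mathbb R^l$ is $C^1$ outside a relatively closed semialgebraic set of dimension less than $l$. A semialgebraic set with $j$-dimensional fibers over an $i$-dimensional base has dimension $i+j$.*

(iv) *As $t\downarrow0$, a semialgebraic function of $t$ either vanishes identically or is asymptotic to $ct^\rho$ with $c\ne0$ and $\rho\in\mathbb Q$. Only finitely many exponents $\rho$ occur in a semialgebraic family.*

The next lemma is a version of the idea of [13] with an additional small parameter.

**Lemma 2.2.** *Let $B\subset\mathbb R^l$ be a closed ball. Let $h:(0,1)^2\times B\to\mathbb R$ be bounded, semialgebraic, and $1$-Lipschitz in its last variable. Then there are $\eta,\lambda_*\in(0,1)$ and $N\ge1$ such that*

$$|h(\lambda,\varepsilon,y)-h(\mu,\varepsilon,y)|\le\lambda^\eta-\mu^\eta \tag{2.1}$$

*whenever $0<\mu\le\lambda\le\lambda_*$, $0<\varepsilon\le\mu^N$ and $y\in B$.*

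*Proof.* Let $\Omega_\varepsilon$ be the set of points of $(0,1)\times\operatorname{int}B$ near which $h(\cdot,\varepsilon,\cdot)$ is $C^1$. Its complement has dimension at most $l$. Call $(\lambda,\varepsilon)$ *regular* if $\{y:(\lambda,y)\in\Omega_\varepsilon\}$ is dense in $B$. By Lemma 2.1(iii), for each $\varepsilon$ this holds for all but finitely many $\lambda$. For regular pairs put

$$\psi(\lambda,\varepsilon)=\sup\{|\partial_\lambda h(\lambda,\varepsilon,y)|:(\lambda,y)\in\Omega_\varepsilon\}.$$

Given $M>0$, select $y(\lambda)$ with $(\lambda,y(\lambda))\in\Omega_\varepsilon$, semialgebraically in $(\lambda,\varepsilon,M)$, such that $|\partial_\lambda h|\ge\frac12\min\{\psi,M\}$ at this point. For all but finitely many $\lambda$, the chain rule gives

$$\tfrac12\min\{\psi(\lambda,\varepsilon),M\}\le\Big|\frac{d}{d\lambda}h(\lambda,\varepsilon,y(\lambda))\Big|+\|y'(\lambda)\|.$$

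By Lemma 2.1(ii), the integral of the right side is bounded independently of $\varepsilon$ and $M$. Hence $\sup_\varepsilon\int_0^1\psi(\lambda,\varepsilon)\,d\lambda<\infty$.

The irregular pairs form a set of dimension at most one. So for every small $\lambda$, the pair $(\lambda,\varepsilon)$ is regular for all small $\varepsilon$, and $\psi_0(\lambda)=\lim_{\varepsilon\downarrow0}\psi(\lambda,\varepsilon)$ exists in $[0,\infty]$. By Fatou's lemma, $\psi_0$ is integrable near $0$. Lemma 2.1(iv) then gives $\eta\in(0,1)$ with $\psi_0(\lambda)+1\le\eta\lambda^{\eta-1}$ for small $\lambda$.

Consequently, $(\lambda,\varepsilon)$ is regular and $\psi(\lambda,\varepsilon)\le\eta\lambda^{\eta-1}$ for all $\varepsilon$ below a positive threshold that is semialgebraic in $\lambda$. By Lemma 2.1(iv), this threshold exceeds some power $\lambda^N$ on an interval $(0,\lambda_*]$.

Now take $\mu,\lambda,\varepsilon$ as in the statement. For $t\in[\mu,\lambda]$ we have $\varepsilon\le t^N$, so $(t,\varepsilon)$ is regular. Thus $h(\cdot,\varepsilon,y)$ is continuous at $t$ for a dense set of $y$, and hence for all $y$ by the Lipschitz assumption. Moreover, for a dense set of $y$, we have $(t,y)\in\Omega_\varepsilon$ for all but finitely many $t$. For these $y$, integrating $|\partial_th|\le\eta t^{\eta-1}$ gives (2.1). The other $y$ follow by density. □

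## 3. Approximating Sets

From now on, $C$ and $Q$ are nonempty, closed and semialgebraic, $\gamma>0$, and $\tau:=1-\gamma\|A\|^2>0$. Fix $R>0$ such that

$$Z=\{(x,q)\in C\times Q:\|x\|\le R,\ \|q\|\le R\}$$

is nonempty, and put

$$L=\max\{1+\gamma\|A\|,R\},\qquad D=2L(2R+1),\qquad a=\frac{\tau}{32L^2}.$$

The Tikhonov functional is

$$\Phi_\lambda(x,q)=\frac\gamma2\|Ax-q\|^2+\frac\lambda2\|x\|^2. \tag{3.1}$$

For $z=(x,q)$ and $z'=(x',q')$ in $Z$, it satisfies

$$\big|[\Phi_\lambda(z)-\Phi_\lambda(z')]-[\Phi_\mu(z)-\Phi_\mu(z')]\big|\le R\,|\lambda-\mu|\,\|x-x'\|. \tag{3.2}$$

In the convex case, the minimizers of $\Phi_\lambda$ over $C\times Q$ give the approximating curve of [3]. Without convexity, we must keep track of all approximately stationary points.

*Definition 3.1.* For $\lambda\in(0,1)$, the *approximating set* $K_\lambda$ consists of all $(z,\sigma)\in Z\times[0,D]$ such that

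$$\Phi_\lambda(y)\ge\Phi_\lambda(z)-\sigma\|y-z\|-L\|y-z\|^2\qquad\text{for all }y\in Z. \tag{3.3}$$

The *energy* of such a pair is $E_\lambda(z,\sigma)=\Phi_\lambda(z)+a\sigma^2$.

The sets $K_\lambda$ are nonempty and compact, and they form a semialgebraic family. If $(z,\sigma)\in K_\lambda$ and $\sigma\le\rho\le D$, then $(z,\rho)\in K_\lambda$.

**Proposition 3.2.** *There are $V>0$ and a semialgebraic function $\varphi:(0,1)\times\mathbb R\to[0,V]$ such that each $\varphi(\lambda,\cdot)$ is nondecreasing, absolutely continuous, zero near $-\infty$ and constant near $+\infty$, and the following hold.*

(a) *For each $\lambda$, we have $\sigma\,\partial_s\varphi(\lambda,E_\lambda(z,\sigma))\ge1$ for all $(z,\sigma)\in K_\lambda$ outside finitely many levels of $E_\lambda$.*

(b) *There are $\eta,\lambda_*\in(0,1)$ such that, if $0<\mu\le\lambda\le\lambda_*$ and $w\in K_\lambda$, then some $\hat w\in K_\mu$ satisfies*

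$$\|\hat w-w\|\le\lambda^\eta-\mu^\eta,\qquad|\varphi(\mu,E_\mu(\hat w))-\varphi(\lambda,E_\lambda(w))|\le\lambda^\eta-\mu^\eta. \tag{3.4}$$

*Proof.* For $s\in E_\lambda(K_\lambda)$, select semialgebraically a point $w(\lambda,s)=(z(s),\sigma(s))\in K_\lambda$ of energy $s$ whose last coordinate is least. Define

$$\varphi(\lambda,s)=\int_{-\infty}^s\|\partial_tw(\lambda,t)\|_1\,dt,$$

where the integrand is zero wherever the derivative is undefined. By Lemma 2.1(ii), this is a sum of a bounded number of absolute increments of coordinates of $w$. Hence $\varphi$ is semialgebraic and bounded.

For all but finitely many $s\in E_\lambda(K_\lambda)$, the map $w(\lambda,\cdot)$ is defined and $C^1$ near $s$. Taking $y=z(t)$ in (3.3) and letting $t\uparrow s$ gives $\frac{d}{ds}\Phi_\lambda(z(s))\le\sigma(s)\|z'(s)\|$. Since $2a\le1$, differentiating the identity $E_\lambda(w(\lambda,s))=s$ yields

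$$1\le\sigma(s)\big(\|z'(s)\|+|\sigma'(s)|\big)\le\sigma(s)\,\partial_s\varphi(\lambda,s).$$

As $\sigma(s)$ is minimal on its level, (a) follows.

The sets $S_\lambda=\{(w,\varphi(\lambda,E_\lambda(w))):w\in K_\lambda\}$ are compact and lie in one ball. Applying Lemma 2.2 to $h(\lambda,\varepsilon,y)=\operatorname{dist}(y,S_\lambda)$ proves (b). □

The function $\varphi(\lambda,\cdot)$ may be very steep, so it may greatly magnify small errors in the energy. We therefore truncate its slope:

$$\varphi_\varepsilon(\lambda,s)=\int_{-\infty}^s\min\{\partial_t\varphi(\lambda,t),1/\varepsilon\}\,dt,\qquad 0<\varepsilon<1. \tag{3.5}$$

This function is nondecreasing and $(1/\varepsilon)$-Lipschitz in $s$. It is semialgebraic, because the minimum switches between its two arguments at a bounded number of points that depend semialgebraically on $(\lambda,\varepsilon)$.

**Proposition 3.3.**

(a) *If $(z,\sigma)\in K_\lambda$ and $2\sigma\le D$, then*

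$$\varphi_\varepsilon\big(\lambda,\Phi_\lambda(z)+4a\sigma^2\big)\ge\varphi_\varepsilon\big(\lambda,E_\lambda(z,\sigma)\big)+2a(\sigma-\varepsilon).$$

(b) *There is a semialgebraic function $\chi:(0,1)^2\times[0,V]\to[0,V]$, $1$-Lipschitz in its last variable, such that $\varphi_\varepsilon(\lambda,s)=\chi(\lambda,\varepsilon,\varphi(\lambda,s))$.*

(c) *There are $\kappa>0$ and $N\ge1$ such that, for small $\lambda$ and $\varepsilon,\varepsilon'\le\lambda^N$,*

$$\|\chi(\lambda,\varepsilon,\cdot)-\chi(\lambda,\varepsilon',\cdot)\|_\infty\le\varepsilon^\kappa+(\varepsilon')^\kappa.$$

*Proof.* Assertion (a) is trivial if $\sigma<\varepsilon$. Otherwise, apply Proposition 3.2(a) to the pairs $(z,\rho)$ with $\sigma\le\rho\le2\sigma$. The substitution $t=\Phi_\lambda(z)+a\rho^2$ in (3.5) shows that the increment of $\varphi_\varepsilon$ is at least $\int_\sigma^{2\sigma}\rho^{-1}\,2a\rho\,d\rho=2a\sigma$.

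Increments of $\varphi_\varepsilon(\lambda,\cdot)$ do not exceed those of $\varphi(\lambda,\cdot)$. So the identity in (b) defines a $1$-Lipschitz function on the range of $\varphi(\lambda,\cdot)$. We extend it continuously by a constant to $[0,V]$.

Finally, we have

$$0\le\varphi-\varphi_\varepsilon\le\omega(\lambda,\varepsilon):=\int_{\mathbb R}(\partial_t\varphi(\lambda,t)-1/\varepsilon)_+\,dt.$$

The function $\omega$ is semialgebraic, and it tends to $0$ as $\varepsilon\downarrow0$ for each $\lambda$. By Lemma 2.1(iv), there is $\kappa>0$, independent of $\lambda$, such that $\omega(\lambda,\varepsilon)\le\varepsilon^\kappa$ for $\varepsilon$ below a positive threshold that is semialgebraic in $\lambda$. This threshold exceeds some power $\lambda^N$ for small $\lambda$, which gives (c). □

Because of (b), the exponent $\eta$ in (3.4) can be fixed first and the truncation level chosen afterwards.

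## 4. Convergence of the Modified *CQ* Algorithm

For nonconvex sets, we read (1.2) as follows.

*Algorithm 4.1.* Let $(\alpha_n)\subset(0,1)$ be nonincreasing with limit $0$. Starting from any $x_0$, choose

$$q_n\in P_Q(Ax_n),\qquad x_{n+1}\in P_C\big[(1-\alpha_n)(x_n-\gamma A^*(Ax_n-q_n))\big]. \tag{4.1}$$

Any resulting sequence $(x_n)$ is called a *run*.

Throughout this section we fix a bounded run. Then $(q_n)$ is also bounded, and we use the objects of Section 3 with $R\ge\sup_n\max\{\|x_n\|,\|q_n\|\}$. In particular, $\eta$ denotes the exponent in (3.4). Put

$$\lambda_n=\frac{\alpha_n}{1-\alpha_n},\qquad z_n=(x_{n+1},q_n)\in Z,\qquad d_n=\|x_{n+1}-x_n\|.$$

**Lemma 4.2.** *For $n\ge1$ and $y\in Z$,*

$$\Phi_{\lambda_n}(z_n)+\frac\tau2d_n^2\le\Phi_{\lambda_n}(z_{n-1}), \tag{4.2}$$

$$\Phi_{\lambda_n}(y)\ge\Phi_{\lambda_n}(z_n)-Ld_n\|y-z_n\|-L\|y-z_n\|^2. \tag{4.3}$$

*Proof.* Write $\Phi=\Phi_{\lambda_n}$ and $G=I-\gamma A^*A$, so that $\tau I\preceq G\preceq I$. The point $q_n$ minimizes $\Phi(x_n,\cdot)$ over $Q$. Completing the square shows that $x_{n+1}$ minimizes

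$$\Phi(x,q_n)+\tfrac12\langle G(x-x_n),x-x_n\rangle$$

over $x\in C$. Hence $\Phi(z_n)+\frac\tau2d_n^2\le\Phi(x_n,q_n)\le\Phi(x_n,q_{n-1})$, which is (4.2).

For $y=(x,q)$, the same two minimizing properties give

$$\Phi(x,q_n)-\Phi(z_n)\ge-d_n\|x-x_{n+1}\|-\tfrac12\|x-x_{n+1}\|^2$$

and

$$\Phi(x,q)-\Phi(x,q_n)\ge-\gamma\langle A(x-x_n),q-q_n\rangle\ge-\gamma\|A\|\big(d_n+\|x-x_{n+1}\|\big)\|q-q_n\|.$$

Their sum implies (4.3). □

The next lemma compares $(\lambda_n)$ with a reference sequence $(\beta_n)$, which may be chosen more regular.

**Lemma 4.3.** *Let $\beta_n,\varepsilon_n\in(0,1)$ be defined for large $n$, with $\beta_n$ nonincreasing to $0$. Put*

$$\delta_n=\beta_{n-1}^\eta-\beta_n^\eta,\qquad e_n=|\lambda_n-\beta_n|,\qquad\chi_n=\chi(\beta_n,\varepsilon_n,\cdot).$$

*Then $\sum d_n<\infty$, provided that*

$$\sum\varepsilon_n<\infty,\qquad\sum\frac{\delta_n^2+e_n^2}{\varepsilon_n}<\infty,\qquad\sum\|\chi_n-\chi_{n-1}\|_\infty<\infty. \tag{4.4}$$

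*The third condition holds automatically if $\varepsilon_n=\beta_n^r$ for a rational $r>0$.*

*Proof.* We consider only large $n$, so that $e_n\le1$, $\beta_{n-1}\le\lambda_*$ and $\beta_{n-1}-\beta_n\le\delta_n$. The constants implied by $O(\cdot)$ do not depend on $n$.

Set $\sigma_n=L(d_n+e_n)\le D/2$. By (4.3) and (3.2), the pair $w_n=(z_n,\sigma_n)$ lies in $K_{\beta_n}$. Let $v_n=\varphi(\beta_n,E_{\beta_n}(w_n))$.

By (3.2), replacing $\lambda_n$ by $\beta_n$ in (4.2) costs at most $Re_nd_n\le\frac\tau4d_n^2+R^2e_n^2/\tau$. Since $4a\sigma_n^2\le\frac\tau4(d_n^2+e_n^2)$, we get

$$\Phi_{\beta_n}(z_n)+4a\sigma_n^2\le\Phi_{\beta_n}(z_{n-1})+O(e_n^2). \tag{4.5}$$

Proposition 3.2(b) provides $\hat w=(\hat z,\hat\sigma)\in K_{\beta_n}$ with

$$\|\hat w-w_{n-1}\|\le\delta_n,\qquad|\varphi(\beta_n,E_{\beta_n}(\hat w))-v_{n-1}|\le\delta_n. \tag{4.6}$$

We use (3.3) for $w_{n-1}\in K_{\beta_{n-1}}$ with $y=\hat z$, and then (3.2). This gives

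$$\Phi_{\beta_n}(z_{n-1})-\Phi_{\beta_n}(\hat z)\le\sigma_{n-1}\delta_n+(L+R)\delta_n^2\le a\hat\sigma^2+O(\delta_n^2),$$

where the last step uses $\sigma_{n-1}\le\hat\sigma+\delta_n$ and Young's inequality. Together with (4.5), this yields a constant $M$ such that

$$\Phi_{\beta_n}(z_n)+4a\sigma_n^2\le E_{\beta_n}(\hat w)+M(\delta_n^2+e_n^2).$$

Apply the nondecreasing $(1/\varepsilon_n)$-Lipschitz function $\varphi_{\varepsilon_n}(\beta_n,\cdot)$ to both sides. By Proposition 3.3(a), (b) and (4.6),

$$\chi_n(v_n)+2a(\sigma_n-\varepsilon_n)\le\chi_n(v_{n-1})+\delta_n+M\,\frac{\delta_n^2+e_n^2}{\varepsilon_n}. \tag{4.7}$$

Now $\chi_n(v_{n-1})\le\chi_{n-1}(v_{n-1})+\|\chi_n-\chi_{n-1}\|_\infty$, the functions $\chi_n$ are nonnegative, and $\sum\delta_n<\infty$. Summing (4.7) therefore gives $\sum\sigma_n<\infty$.

For the last assertion, apply Lemma 2.2 to $h(\lambda,\varepsilon,v)=\chi(\lambda,\lambda^r,v)$. It gives $\|\chi_n-\chi_{n-1}\|_\infty\le\beta_{n-1}^{\eta'}-\beta_n^{\eta'}$ for some $\eta'>0$ and all large $n$, and these bounds telescope. □

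**Theorem 4.4.** *Let $C$ and $Q$ be nonempty, closed and semialgebraic, and let $\gamma\|A\|^2<1$. Suppose that the nonincreasing null sequence $(\alpha_n)$ satisfies one of the following:*

(a) *$\alpha_n\le n^{-1+o(1)}$;*

(b) *$\alpha_n=n^{-p+o(1)}$ and $\alpha_n-\alpha_{n+1}\le n^{-1-p+o(1)}$ for some $p\in(0,1)$;*

(c) *$\alpha_n=n^{-o(1)}$ and $(\alpha_n)$ is convex.*

*Then every bounded run of Algorithm 4.1 satisfies $\sum\|x_{n+1}-x_n\|<\infty$, and hence converges.*

*Proof.* Each hypothesis passes from $(\alpha_n)$ to $(\lambda_n)$, because $t\mapsto t/(1-t)$ is smooth, increasing and convex, with derivative $1$ at $0$. We verify (4.4) in each case.

(a) Choose an integer $j$ so large that $\nu=1/(2j)$ satisfies $4\nu\le\eta$. Let $(\bar\lambda_n)$ be the piecewise linear interpolant of $(\lambda_n)$ at the nodes $i^j$, $i\ge1$, and put

$$\beta_n=\bar\lambda_n+n^{-1-\nu}.$$

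Near $n$, the spacing of the nodes is of order $n^{1-2\nu}$. Thus $(\beta_n)$ decreases, and

$$n^{-1-\nu}\le\beta_n\le n^{-1+o(1)},\qquad\beta_{n-1}-\beta_n\le n^{-2+2\nu+o(1)}.$$

It follows that

$$\delta_n\le\beta_n^{\eta-1}(\beta_{n-1}-\beta_n)\le n^{-1+3\nu-\eta+o(1)}\le n^{-1-\nu+o(1)}.$$

For $i^j\le n\le(i+1)^j$, monotonicity gives $e_n\le n^{-1-\nu}+\Delta_i$, where $\Delta_i=\lambda_{i^j}-\lambda_{(i+1)^j}$. Consider the intervals between consecutive nodes that meet $[T,2T)$. Each contains $O(T^{1-2\nu})$ integers. The corresponding $\Delta_i$ have sum at most $T^{-1+o(1)}$, so their squares have sum at most $T^{-2+o(1)}$. Therefore

$$\sum_{T\le n<2T}(\delta_n^2+e_n^2)\le T^{-1-2\nu+o(1)}. \tag{4.8}$$

Take $\varepsilon_n=\beta_n^r$, where $r$ is rational and $1<r<(1+2\nu)/(1+\nu)$. Then $\sum\varepsilon_n<\infty$. Since $1/\varepsilon_n\le n^{r(1+\nu)}$, estimate (4.8) with $T=2,4,8,\dots$ gives the second condition in (4.4).

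(b) Take $\beta_n=\lambda_n$. Then $e_n=0$ and $\delta_n\le n^{-1-p\eta+o(1)}$. Let $\varepsilon_n=\beta_n^r$, where $r$ is rational and $1<pr<1+2p\eta$. The first two series in (4.4) have terms at most $n^{-pr+o(1)}$ and $n^{-2-2p\eta+pr+o(1)}$, so both converge.

(c) Again take $\beta_n=\lambda_n$. The differences $t_n=\lambda_{n-1}-\lambda_n$ are positive and nonincreasing, so $t_n\le\lambda_0/n$. As $\lambda_n=n^{-o(1)}$, the number $t_n$ is eventually smaller than any fixed power of $\lambda_n$. In particular, $\lambda_{n-1}\sim\lambda_n$ and $\delta_n\sim\eta t_n\lambda_n^{\eta-1}$.

Let $[t]$ denote the largest integer power of $2$ not exceeding $t$, and put

$$\varepsilon_n=[t_n]\,[\lambda_n]^{\eta-1}.$$

Then $\varepsilon_n$ is comparable to $\delta_n$, so the first two conditions in (4.4) hold. For large $n$ we also have $\varepsilon_n\le t_n^{1/2}$. Hence $\varepsilon_{n-1}$ and $\varepsilon_n$ are eventually smaller than any fixed power of $\lambda_n$. Lemma 2.2, applied to $\chi$, and Proposition 3.3(c) now give $\eta'>0$ such that

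$$\|\chi_n-\chi_{n-1}\|_\infty\le\lambda_{n-1}^{\eta'}-\lambda_n^{\eta'}+(\varepsilon_{n-1}^\kappa+\varepsilon_n^\kappa)\,\mathbf 1_{\{\varepsilon_n\ne\varepsilon_{n-1}\}} \tag{4.9}$$

for large $n$.

Both entries of the pair $([t_n],[\lambda_n])$ are monotone, so each of its values is taken on a single interval of indices. Since $t_n\le\lambda_n<1$ for large $n$, at most $i+1$ of these values have first entry $2^{-i}$. The last terms in (4.9) therefore have sum at most $2\sum_i(i+1)2^{-\kappa(i-1)/2}<\infty$. This proves the third condition in (4.4). □

*Remark 4.5.* The theorem concerns each run individually. In case (a), the parameters may therefore be chosen from the past iterates by any rule that keeps them nonincreasing and $O(1/n)$.

Without convexity, the limit need not solve (1.1). If it does, it satisfies the first-order condition for minimum norm under a standard qualification.

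**Proposition 4.6.** *In Theorem 4.4, the limit $\bar x$ satisfies $\bar x\in P_C(\bar x-\gamma A^*(A\bar x-\bar q))$ for some $\bar q\in P_Q(A\bar x)$. Suppose further that $\sum\alpha_n=\infty$, that $A\bar x\in Q$, and that $0$ is the only $y\in N_Q(A\bar x)$ with $-A^*y\in N_C(\bar x)$. Then*

$$0\in\bar x+N_C(\bar x)+A^*N_Q(A\bar x). \tag{4.10}$$

*Proof.* The first assertion follows from (4.1) along a subsequence on which $(q_n)$ converges.

Under the further assumptions, $q_n\to A\bar x$. Since $\sum d_n<\infty=\sum\lambda_n$, we have $d_n/\lambda_n\to0$ along a subsequence. Put $y_n=\gamma(Ax_n-q_n)/\lambda_n\in N_Q(q_n)$. By (4.1),

$$\frac{x_n-x_{n+1}}{\lambda_n}-A^*y_n-x_{n+1}\in N_C(x_{n+1}).$$

If $(y_n)$ were unbounded along the subsequence, dividing by $\|y_n\|$ and passing to a limit would contradict the qualification. So it has a cluster point there, and (4.10) follows. □

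## 5. Divergence and the Admissible Sequences

The examples work like a ratchet. A weak force drives the iterates around a circle until they meet a narrow barrier whose position depends on $\alpha_n$. While $\alpha_n$ decreases slowly, the barrier holds them. When $\alpha_n$ decreases quickly, the barrier slips past them and they make another turn.

**Theorem 5.1.** *Let $(\alpha_n)\subset(0,1)$ be nonincreasing with limit $0$. Suppose that, for some $1\le c<b$,*

$$\sum_n\alpha_n^b=\infty,\qquad\liminf_{n\to\infty}\frac{\alpha_{n+\lceil\alpha_n^{-c}\rceil}}{\alpha_n}<1. \tag{5.1}$$

*Let $\gamma\in(0,1)$, and define $A:\mathbb R^3\to\mathbb R^4$ by $Ax=(x,0)$. Then there are compact semialgebraic sets $C\subset\mathbb R^3$ and $Q\subset\mathbb R^4$ such that the solution set of (1.1) is a circle on which the norm is constant, and this circle is the cluster set of every run of Algorithm 4.1.*

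*Proof.* Choose integers $m\ge3$ and $k$ with $mc+10\le k\le mb$.

*Step 1: the sets.* For a small $u_*>0$, let

$$C=\{(\cos\theta,\sin\theta,1-u):\theta\in\mathbb R,\ 0\le u\le u_*\}.$$

With $\xi=\theta-\arctan u$, define

$$g(\theta,u)=\frac{u^{m+1}}{m+1}+\frac{u^k\sin\xi}{1+u^4-\cos\xi}\quad(u>0),\qquad g(\theta,0)=0.$$

Both $\sin\xi$ and $\cos\xi$ are semialgebraic functions on $C$, and hence so is $g$. The denominator is at least $u^4$, so the derivatives of order $j\le2$ of the second term are $O(u^{k-4-4j})$. Thus $g$ is $C^2$, its derivatives of order at most two vanish at $u=0$, and

$$\partial_ug=u^m(1+O(u^2)),\qquad\partial_\theta g=O(u^{k-8}). \tag{5.2}$$

Suppose that $u$ is small and $\operatorname{dist}(\xi,2\pi\mathbb Z)\ge2u^2$. Then $\zeta:=1-\cos\xi\ge\frac53u^4$, and so

$$\partial_\theta g=u^k\,\frac{u^4\cos\xi-\zeta}{(u^4+\zeta)^2}\le-\frac{u^k}{4(u^4+\zeta)}\le-\frac{u^k}{12}. \tag{5.3}$$

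Extend $g/\gamma$ to a $C^2$ function $f$ on the convex hull of $C$, by multiplying it by a fixed smooth function of the distance to the axis that equals $0$ near $0$ and $1$ near $1$. On $C$, the gradient $\nabla f$ is semialgebraic and has no radial component. For small $u_*$, we have $\|\nabla^2f\|\le\frac12$ on the convex hull, while $\|\nabla f\|^2\le2f$ and $\frac12u^m\le\partial_ug\le u$ on $C$. Define

$$q(y)=\Big(y-\nabla f(y),\ \sqrt{2f(y)-\|\nabla f(y)\|^2}\Big),\qquad Q=q(C).$$

For $x,y\in C$, Taylor's formula gives

$$\tfrac12\|Ax-q(y)\|^2=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|^2\ge f(x)+\tfrac14\|x-y\|^2,$$

with equality for $y=x$. Hence, for $x\in C$,

$$P_Q(Ax)=\{q(x)\},\qquad\tfrac12\operatorname{dist}(Ax,Q)^2=f(x),\qquad A^*(Ax-q(x))=\nabla f(x).$$

The solution set is therefore the circle $\{u=0\}$, on which the norm is $\sqrt2$.

Every run lies in $C$ from $n=1$ on. With a suitable lift of the angle to $\mathbb R$, its coordinates obey

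$$\theta_{n+1}=\theta_n-\arctan\partial_\theta g,\qquad u_{n+1}=\min\{u_*,\ \alpha_n+(1-\alpha_n)(u_n-\partial_ug)\}, \tag{5.4}$$

where the derivatives are evaluated at $(\theta_n,u_n)$.

*Step 2: the coordinate $u_n$.* We have $0<u_{n+1}\le u_n-\frac12u_n^m+\alpha_n$, so $u_n\to0$. For large $n$, therefore,

$$u_{n+1}-u_n=\alpha_n(1-u_n)-(1-\alpha_n)u_n^m(1+O(u_n^2)). \tag{5.5}$$

Put $s_n=\alpha_n^{1/m}$. For large $n$, (5.5) has three consequences:

- $u_n-2u_n^m\le u_{n+1}\le u_n+\alpha_n$;
- $u_{n+1}<u_n$ if $u_n\ge s_n$;
- $u_{n+1}>u_n$ if $u_n\le s_n-s_n^2$.

Since $(u_n)$ is positive and tends to $0$, we have $u_n>s_n-s_n^2$ for arbitrarily large $n$. From such an index on, $u_j\ge s_j-2s_j^2$ by induction. Indeed, either $u_{j+1}>u_j$, or $u_j>s_j-s_j^2$ and then $u_{j+1}\ge s_j-s_j^2-2s_j^m$. In both cases $u_{j+1}\ge s_j-2s_j^2\ge s_{j+1}-2s_{j+1}^2$.

The first two consequences also give $u_j\le\max\{u_n,s_n+\alpha_n\}$ for $j\ge n$, again by induction. Thus

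$$\alpha_n\le(1+o(1))u_n^m,\qquad\sup_{j\ge n}u_j\sim u_n,\qquad\sum_nu_n^k=\infty. \tag{5.6}$$

The last assertion follows from the first, from $k\le mb$, and from (5.1).

*Step 3: the angle.* The increments of $\theta_n$ tend to $0$, so it suffices to show that $\theta_n\to\infty$. Call $n$ *blocked* if

$$\operatorname{dist}(\theta_n-\arctan u_n,\,2\pi\mathbb Z)<2u_n^2.$$

At a large unblocked index, (5.3) gives $\theta_{n+1}-\theta_n\ge u_n^k/13$. At a blocked index, $\theta_n\in2\pi\mathbb Z+(1+o(1))u_n$, while $\theta_{n+1}-\theta_n=o(u_n)$ by (5.2). Hence $\lfloor\theta_n/2\pi\rfloor$ is eventually nondecreasing.

Suppose that $\theta_n\not\to\infty$. We may then assume that $\theta_n\in[0,2\pi)$ for all large $n$. Since $\sum u_n^k=\infty$, there are infinitely many blocked indices. Let $n'\le n\le n''$ be the nearest ones on either side of $n$. By (5.6),

$$\theta_n\le\theta_{n''}\le(1+o(1))u_n,\qquad\theta_n\ge\theta_{n'}-o(u_{n'})\ge(1-o(1))u_n.$$

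Therefore $\theta_n\sim u_n$.

It follows from (5.2) that $|\theta_{n+1}-\theta_n|=O(\theta_n^{k-8})$, so the sequence $(\theta_n^{9-k})$ has bounded increments. Put $J_n=\lceil2u_n^{-mc}\rceil$. Since $k-9>mc$, we have $J_n=o(\theta_n^{9-k})$. Consequently $\theta_j\sim\theta_n$, and hence

$$u_j\sim u_n\quad\text{uniformly for }n\le j\le n+J_n. \tag{5.7}$$

Summing (5.5) over $n\le j<n+J_n$ and using $\alpha_j\le\alpha_n$, we obtain

$$-u_n\le u_{n+J_n}-u_n\le J_n\big(\alpha_n-(1-o(1))u_n^m\big).$$

Here $u_n/J_n=o(u_n^m)$, because $c\ge1$. With (5.6), this proves $\alpha_n\sim u_n^m$. Then $J_n\ge\lceil\alpha_n^{-c}\rceil$ for large $n$, and (5.7) gives $\alpha_{n+J_n}\sim\alpha_n$. This contradicts (5.1). □

We can now prove the classification announced in the introduction.

**Theorem 5.2.** *Let $(\alpha_n)\subset(0,1)$ be nonincreasing with limit $0$.*

(i) *If $(\alpha_n)$ is admissible, then (1.4) holds.*

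(ii) *If $(\alpha_n)$ is convex, then it is admissible if and only if (1.4) holds.*

(iii) *If $\liminf\alpha_{n+1}/\alpha_n<1$, then it is admissible if and only if $\alpha_n\le n^{-1+o(1)}$.*

*In (ii) and (iii), an admissible sequence gives finite length of all bounded runs, and an inadmissible one satisfies the conclusion of Theorem 5.1.*

*Proof.* Let $p^-$ and $p^+$ be the lower and upper limits of $\log(1/\alpha_n)/\log n$ in $[0,\infty]$. If $0<b<1/p^-$, then $n\alpha_n^b\ge1$ infinitely often. Since $(\alpha_n)$ is monotone, this implies

$$\sum_n\alpha_n^b=\infty. \tag{5.8}$$

(i) If (1.4) fails, then $p^-<\min\{1,p^+\}$. Choose $b$ and $c$ with

$$\max\{1,1/p^+\}<c<b<1/p^-.$$

We claim that (5.1) holds. Otherwise, in view of (5.8), we have $\alpha_{j+\lceil\alpha_j^{-c}\rceil}>\alpha_j/2$ for all large $j$. For large $n$, let $j$ be the last index with $\alpha_j\ge2\alpha_n$. Then $\alpha_j<2\alpha_{j+1}<4\alpha_n$, and

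$$n>j+\alpha_j^{-c}>(4\alpha_n)^{-c}.$$

This gives $p^+\le1/c$, a contradiction. So Theorem 5.1 applies.

(ii) Necessity follows from (i). Conversely, let $p$ be the limit in (1.4). If $p=1$, apply Theorem 4.4(a). If $p=0$, apply Theorem 4.4(c). If $0<p<1$, convexity gives

$$\alpha_n-\alpha_{n+1}\le\frac2n\,\alpha_{\lfloor n/2\rfloor}=n^{-1-p+o(1)},$$

so Theorem 4.4(b) applies.

(iii) Sufficiency is Theorem 4.4(a). If the condition fails, then $p^-<1$, so (5.8) holds for some $b>1$. By monotonicity and the hypothesis, (5.1) then holds with $c=1$. □

*Example 5.3.* Let $0<p\le1$ and let $n_0$ be large. The following three sequences all satisfy (1.3), so the theorem of Wang and Xu applies to each of them on consistent convex problems.

- The sequence $(n+2)^{-p}$ is admissible.
- The sequence $2^{-1-\lfloor p\log_2(n+1)\rfloor}$ is admissible only for $p=1$.
- For $0<\varepsilon<p/2$, the sequence $(n+n_0)^{-p-\varepsilon\sin\log\log(n+n_0)}$ is convex but not admissible, however small $\varepsilon$ is.

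*Remark 5.4.* For nonincreasing sequences that are neither convex nor stepwise, Theorems 4.4 and 5.1 give sufficient and necessary conditions, respectively, but these do not coincide. The classification of all such sequences is left open.
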